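# SHARP TOLERANCES FOR THE ALMOST GLOBAL CONVERGENCE OF INEXACT INVERSE ITERATION WITH LINEAR INNER SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We consider the inexact inverse iteration for $Ax=\lambda Bx$ in which each inner iteration reduces the 2-norm of the residual by a fixed factor $\epsilon$. The wanted eigenvalue is simple, with $0<\rho=|\lambda_1/\lambda_2|<1$. For linear inner solvers and a least squares scaling of the inner starting guess, we prove convergence from almost every initial vector, under a resolvent condition on $\epsilon$ that does not involve that vector. If $BA^{-1}$ is normal, $\epsilon<(1-\rho)/(1+3\rho)$ is sufficient. For every tolerance above this bound, there is a symmetric problem on which a wrong eigenvector attracts the iteration. For arbitrary inner solvers, we determine the worst local convergence rate over complex errors as a function of $\epsilon$, which answers a question of Golub and Ye.

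*AMS subject classification:* 65F15, 65F10.

*Key words:* Inverse iteration, inner-outer iterations, global convergence, random initial vector.

## 1 Introduction.

Inverse iteration computes the eigenvalue of a pencil that lies closest to a given shift. If that eigenvalue is simple and no other is equally close, the method succeeds from almost every initial vector. For large problems the linear systems are solved approximately by an inner iteration. One then wants to know how crude the inner solutions can be before this reliability is lost.

Following Lai, Lin and Lin [9] and Smit and Paardekooper [15], Golub and Ye [5] analyzed this question for diagonalizable pencils. Their main result [5, Theorem 2.5] states that inner thresholds $a\gamma^k$ give the outer rate $\max\{\gamma,\rho\}$, where $\rho=|\lambda_1/\lambda_2|$. It requires $a=O(1/t_0)$, where $t_0$ is a generalized tangent of the initial error angle. For a random vector of length $n$, $t_0$ is typically of order $\sqrt n$ even for a symmetric problem. They also considered the more convenient rule of reducing the inner residual by a fixed factor $\epsilon$, and left open which $\epsilon$ are admissible and what rate they give.

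Later work covers more general pencils and variable shifts [4], as well as subspace iteration [14, 16, 17]. It gives sufficient conditions that assume a good initial approximation or tie the tolerance to the quality of the approximation. The bounds for the noisy power method [6, 1] likewise contain the cosine of the error angle. For symmetric positive definite problems, Knyazev and Neymeyr [8] found the sharp rate of preconditioned inverse iteration once the Rayleigh quotient is below $\lambda_2$. Alimisis, Kressner, Shao and Vandereycken [2] proved convergence of a variant under a starting condition that is often milder. These two analyses rest on minimizing the Rayleigh quotient, which is not an option for interior eigenvalues or nonsymmetric pencils.

In this paper, we remove the dependence of the tolerance on the initial vector when the inner solver is linear. Examples are a prescribed number of Gauss–Seidel, Chebyshev or multigrid steps, or an incomplete factorization. Some restriction on the solver is unavoidable (Remark 2.2). We also scale the inner starting guess by least squares, at the cost of two inner products per step. For any pencil with $0<\rho<1$, diagonalizable or not, we show that a resolvent condition on $\epsilon$ gives convergence from almost every vector, and we bound the number of steps from a Gaussian start. For normal $BA^{-1}$, the best bound on $\epsilon$ in terms of $\rho$ turns out to be exactly

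$$\epsilon_0=\frac{1-\rho}{1+3\rho}.$$

This is strictly below the corresponding bound $(1-\rho)/(1+\rho)$ for local convergence. Finally, for arbitrary inner solvers, we obtain the relation between $\epsilon$ and the worst local rate that was asked for in [5]. It is exact in the 2-norm when complex errors are allowed.

Several of our tools come from other fields. Parseval's identity with exponential weights is used in the theory of stability radii [7] and of inertial manifolds [12]. Following the difference of two orbits with an indefinite quadratic form is a standard device of hyperbolic dynamics [10]. Our counterexample adapts MacDonald's approximation of a rank one projection by nilpotent matrices [11].

Section 2 states the algorithm and proves the global results. Section 3 treats the asymptotic rate and the amount of work. Two explicit examples are given in Section 4, and Section 5 contains some closing comments.

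## 2 Inexact inverse iterations.

Let $A,B\in\mathbb C^{n\times n}$, with $A$ nonsingular. Throughout, $\|\cdot\|$ is the 2-norm, and $\max(y)$ is the first entry of $y$ of largest modulus. To solve $Ay_{k+1}=Bx_k$, we start from a multiple $\theta_kx_k$ of the current iterate and compute a correction.

**Inexact Inverse Iteration:**

> Given $x_0$;
> For $k=0,1,\ldots$
> &emsp; choose $\theta_k$ and set $r_k=Bx_k-\theta_kAx_k$;
> &emsp; compute $d_k\approx A^{-1}r_k$, with inner residual $q_k=Ad_k-r_k$;
> &emsp; $y_{k+1}=\theta_kx_k+d_k$;
> &emsp; $x_{k+1}=y_{k+1}/\max(y_{k+1})$.

Whatever $\theta_k$ is, we have

$$Ay_{k+1}=Bx_k+q_k. \tag{2.1}$$

*Version I* is the algorithm of [5], in which $\theta_kx_k=y_k$. *Version II* takes the value that minimizes $\|r_k\|$, namely $\theta_k=(Ax_k)^*Bx_k/\|Ax_k\|^2$. The two stopping criteria studied in [5] are

$$\|q_k\|\le\epsilon\|r_k\| \tag{2.2}$$

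and

$$\|q_k\|\le a\gamma^k\|y_{k+1}\|. \tag{2.3}$$

We call the inner solver *linear with tolerance $\epsilon$* if $d_k=N_kr_k$, where the matrices $N_k$ do not depend on $x_0$ and

$$E_k=AN_k-I\quad\text{satisfies}\quad\|E_k\|\le\epsilon .$$

Then $q_k=E_kr_k$, so (2.2) holds. The $N_k$ may vary with $k$ and need not be symmetric.

REMARK 2.1. Since $y_k$ is a multiple of $x_k$, Version II has $\|r_k\|\le\|Bx_k-Ay_k\|$. It can therefore be regarded as Version I with an inner iteration that opens with one minimal residual step along $x_k$.

### 2.1 Convergence analysis.

Let $\mu_i=1/\lambda_i$ be the eigenvalues of $T=BA^{-1}$, counted with algebraic multiplicity, where $\lambda_i=\infty$ is allowed. Our standing assumption is

$$|\mu_1|>|\mu_2|\ge\cdots\ge|\mu_n|,\qquad \rho=|\mu_2/\mu_1|>0 .$$

Replacing $B$ by $\lambda_1B$ multiplies $\theta_k,r_k,d_k,q_k,y_k$ by $\lambda_1$ and changes neither $x_k$ nor the criteria. We therefore **normalize $\lambda_1=1$**. For an unscaled problem, $T$ stands for $\lambda_1BA^{-1}$.

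Let $v_1$ be an eigenvector for $\lambda_1$, and put

$$v=Av_1/\|Av_1\|,\qquad P=I-vv^*,\qquad K=PT|_{v^\perp}.$$

Then $Tv=v$ and $PT=KP$, and $K$ has the eigenvalues $\mu_2,\ldots,\mu_n$. We measure the error by

$$t_k=\frac{\|PAx_k\|}{|v^*Ax_k|}=\tan\angle(Ax_k,Av_1).$$

We set $t_k=\infty$ if the denominator vanishes or the algorithm has broken down by producing a zero vector. Note that $\sin\angle(x_k,v_1)\le\operatorname{cond}(A)\,t_k$.

For the rest of Section 2 we consider Version II with a linear inner solver. For $z\ne0$ define

$$\theta(z)=\frac{z^*Tz}{z^*z},\qquad r(z)=Tz-\theta(z)z,$$

and let $r(0)=0$. Then $r$ is continuous, $r(cz)=c\,r(z)$ for all scalars $c$, and

$$\|r(z)\|=\min_\sigma\|(T-\sigma I)z\|. \tag{2.4}$$

We have $r_k=r(Ax_k)$. By (2.1), $Ax_k$ is a nonzero multiple of the vector $z_k$ given by

$$z_0=Ax_0,\qquad z_{k+1}=Tz_k+E_k\,r(z_k), \tag{2.5}$$

as long as $z_k\neq0$, and $z_k=0$ corresponds to breakdown. Since $\theta_k=\theta(z_k)$, the convergence $t_k\to0$ implies $1/\theta_k\to\lambda_1$.

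Our plan is to compare two solutions of (2.5) whose initial vectors differ by a multiple of $v$, and to show that they cannot both converge slowly unless they start very close together. We begin with the regularity of $r$.

PROPOSITION 2.1. *Let $\|z\|=1$ and $\theta=\theta(z)$. The derivative $\dot r$ of $r(z+\tau\delta)$ with respect to real $\tau$ at $\tau=0$ satisfies*

$$\|\dot r\|^2\le\|(T-\theta I)\delta\|^2+|r(z)^*\delta|^2. \tag{2.6}$$

*Moreover, $r$ is Lipschitz continuous on $\mathbb C^n$ with the constant*

$$L=2\min_{c\in\mathbb C}\|T-cI\|\le 2\|T\|.$$

PROOF. Differentiation gives $\dot\theta=\delta^*r(z)+z^*(T-\theta I)\delta$. Hence

$$\dot r=(T-\theta I)\delta-\dot\theta z=(I-zz^*)(T-\theta I)\delta-(\delta^*r(z))\,z .$$

The last two terms are orthogonal, which gives (2.6).

The map $r$ does not change when $T$ is replaced by $T-cI$, so for the second claim we may assume $\|T\|=L/2$. Then $|\theta|\le L/2$ and $\|r(z)\|^2=\|Tz\|^2-|\theta|^2$, so that

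$$\|\dot r\|^2\le\big((L/2+|\theta|)^2+L^2/4-|\theta|^2\big)\|\delta\|^2\le L^2\|\delta\|^2 .$$

By homogeneity, the derivative at any $z\ne0$ equals the derivative at $z/\|z\|$. A nondegenerate segment meets the origin at most once, so integration along segments proves the claim. □

The next lemma supplies an upper bound for the error and a lower bound for the separation of two solutions.

LEMMA 2.2. *Let $0<\beta<1$, and let $M,W$ be square matrices such that $M$ has no eigenvalue on the circle $|\zeta|=\beta$. Suppose that $\|W(\zeta I-M)^{-1}\|\le H$ on this circle, that $0\le\kappa<1/H$, and put $c=H/(1-\kappa H)$. Let $m\ge1$ and*

$$u_{k+1}=Mu_k+f_k,\qquad\|f_k\|\le\kappa\|Wu_k\|+g_k\qquad(0\le k<m).$$

(i) *If all eigenvalues of $M$ lie inside the circle, then*

$$\|Wu_m\|\le c\,\beta^m\Big(\|u_0\|+\Big(\sum_{k=0}^{m-1}\beta^{-2k}g_k^2\Big)^{1/2}\Big).$$

(ii) *If $W=I$, all $g_k$ vanish and $Mu_0=u_0$, then $\|u_m\|\ge\beta^m\|u_0\|/c$.*

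PROOF. For a sequence $p=(p_k)_{k\in\mathbb Z}$ write $\|p\|_\beta^2=\sum_k\beta^{-2k}\|p_k\|^2$. Suppose this is finite and set $e_k=p_{k+1}-Mp_k$. The series $\hat p(\zeta)=\sum p_k\zeta^{-k}$ and $\hat e(\zeta)=\sum e_k\zeta^{-k}$ converge in $L^2$ on the circle, and $\hat e=(\zeta I-M)\hat p$. Parseval's identity yields

$$\|Wp\|_\beta\le H\|e\|_\beta. \tag{2.7}$$

For (i), take $p_k=0$ for $k<0$, $p_k=u_k$ for $0\le k\le m$, and $p_k=M^{k-m}u_m$ for $k>m$. Then $\|p\|_\beta<\infty$. We have $e_{-1}=u_0$ and $e_k=f_k$ for $0\le k<m$, and all other $e_k$ vanish. With $g$ extended by zero, (2.7) gives

$$\|Wp\|_\beta\le H\big(\|u_0\|+\kappa\|Wp\|_\beta+\|g\|_\beta\big).$$

Since $\beta^{-m}\|Wu_m\|\le\|Wp\|_\beta$, (i) follows.

For (ii), take $p_k=u_0$ for $k<0$, $p_k=u_k$ for $0\le k<m$, and $p_k=0$ for $k\ge m$. Then $\|u_0\|\le\|p\|_\beta<\infty$, because $\beta<1$. Now $e_k=f_k$ for $0\le k<m-1$ and $e_{m-1}=f_{m-1}-u_m$, and all other $e_k$ vanish. Thus

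$$\|p\|_\beta\le H\big(\kappa\|p\|_\beta+\beta^{-m}\|u_m\|\big),$$

which gives (ii). □

Let $\mathbb F=\mathbb C$. If $A$, $B$ and all $N_k$ are real, then $\lambda_1$ is real, $v_1$ can be taken real, and we may also take $\mathbb F=\mathbb R$. "Almost every" refers to Lebesgue measure on $\mathbb F^n$. We call $x_0\in\mathbb F^n$ *Gaussian* if its real coordinates are independent standard normal variables. Put

$$\omega=\frac{\|A\|_F\|v_1\|}{\|Av_1\|}\le\sqrt n\,\operatorname{cond}(A).$$

LEMMA 2.3. *Let $S\subset\mathbb F^n$ be closed. Suppose that $\|z-\tilde z\|\le\Delta\|Pz\|$ whenever $z,\tilde z\in S$ and $Pz=P\tilde z$. Then $\operatorname{Prob}(Ax_0\in S)\le\omega\Delta$ for Gaussian $x_0$.*

PROOF. Take $\|v_1\|=1$ and write $x_0=\xi v_1+x'$ with $x'\perp v_1$. Then $\xi$ and $x'$ are independent, and $PAx_0=PAx'$. For fixed $x'$, the values of $\xi$ with $Ax_0\in S$ form a set of diameter at most $\Delta\|PAx'\|/\|Av_1\|$. The density of $\operatorname{Re}\xi$ is at most $1/\sqrt{2\pi}$, and the expectation of $\|PAx_0\|$ is at most $\sqrt2\|A\|_F$. Averaging over $x'$ gives the bound. □

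We can now prove the first main result. For $\rho<\beta<1$ let

$$R(\beta)=\max_{|\zeta|=\beta}\|(\zeta I-T)^{-1}\|.$$

THEOREM 2.4. *Consider Version II with a linear inner solver whose tolerance satisfies*

$$\epsilon\,L\,R(\beta)<1\quad\text{for some }\beta\in(\rho,1). \tag{2.8}$$

*Then, for almost every $x_0$, there is no breakdown and $t_k$ converges linearly to $0$.*

*More precisely, by continuity (2.8) holds for two radii $\beta_1<\beta_2$. For any such pair put $c_i=R(\beta_i)/(1-\epsilon LR(\beta_i))$. Then, for Gaussian $x_0$, $m\ge1$ and $0<\eta\le1$,*

$$\operatorname{Prob}(t_m\ge\eta)\le\frac{3\,\omega\,c_1c_2}{\eta}\Big(\frac{\beta_1}{\beta_2}\Big)^m. \tag{2.9}$$

PROOF. Since $r$ vanishes on the multiples of $v$, Proposition 2.1 gives $\|r(z)\|\le L\|Pz\|$. By (2.5),

$$\|Pz_{k+1}-KPz_k\|\le\epsilon L\|Pz_k\|.$$

From $(\zeta I-K)^{-1}P=P(\zeta I-T)^{-1}$ we get $\|(\zeta I-K)^{-1}\|\le R(\beta_1)$ for $|\zeta|=\beta_1$. Lemma 2.2(i), with $M=K$, $W=I$ and $\kappa=\epsilon L$, shows that every solution of (2.5) satisfies

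$$\|Pz_m\|\le c_1\beta_1^m\|Pz_0\|. \tag{2.10}$$

Next let $z_k,\tilde z_k$ be two solutions with $Pz_0=P\tilde z_0$, and put $\delta_k=z_k-\tilde z_k$. Then $T\delta_0=\delta_0$. Both solutions use the same matrices $E_k$, so

$$\delta_{k+1}=T\delta_k+E_k\big(r(z_k)-r(\tilde z_k)\big). \tag{2.11}$$

The last term has norm at most $\epsilon L\|\delta_k\|$. Lemma 2.2(ii), with $M=T$, gives

$$\|\delta_0\|\le c_2\beta_2^{-m}\|\delta_m\|. \tag{2.12}$$

The event $t_m\ge\eta$, breakdown included, means that $z_0$ belongs to the closed set

$$S=\{z_0:\ \|Pz_m\|\ge\eta|v^*z_m|\}.$$

On $S$ we have $\|z_m\|\le\sqrt2\,\|Pz_m\|/\eta$. If both $z_0$ and $\tilde z_0$ lie in $S$, then (2.10) and (2.12) yield

$$\|\delta_0\|\le 2\sqrt2\,c_1c_2\,\eta^{-1}(\beta_1/\beta_2)^m\|Pz_0\|.$$

Lemma 2.3 now proves (2.9).

Finally, take $\eta=(\beta_1/\beta_2)^{m/2}$. The probabilities in (2.9) are then summable. By the Borel–Cantelli lemma, almost surely $t_m<(\beta_1/\beta_2)^{m/2}$ for all large $m$. Gaussian and Lebesgue measure have the same null sets, so the proof is complete. □

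If $T=X\operatorname{diag}(\mu_i)X^{-1}$, the choice $\beta=(1+\rho)/2$ shows that (2.8) holds whenever

$$\epsilon<\frac{1-\rho}{2L\operatorname{cond}(X)}. \tag{2.13}$$

In contrast with the hypothesis of [5, Theorem 2.5], the initial error does not appear here.

REMARK 2.2. Criterion (2.2) by itself cannot give such a theorem for any $\epsilon>0$. Let $T$ be normal, and suppose that some nonzero $z\perp v$ is not an eigenvector, so that $r(z)\ne0$. For every $z_0$ near $z$, the inner residual $q_0=-vv^*z_0$ satisfies (2.2) and makes $z_1\perp v$. If all later systems are solved exactly, the iterates stay orthogonal to $v$. Thus an unrestricted solver can fail on an open set of initial vectors.

### 2.2 The sharp tolerance for normal problems.

We now assume that $T$ is normal. This covers the computation of an interior eigenvalue of a Hermitian matrix, where $B=I$ and $A$ is indefinite. For $w\perp v$ we then have $T(\alpha v+w)=\alpha v+Kw$, and $\|K\|=\rho$. Put

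$$\epsilon_0=\frac{1-\rho}{1+3\rho},\qquad\beta_0=1-(1+\rho)\epsilon_0=\rho+2\rho\epsilon_0,\qquad\hat\rho=\rho+(1+\rho)\epsilon .$$

Note that $\epsilon<\epsilon_0$ implies $\hat\rho<1$. For $z=\alpha v+w$ with $w\perp v$, define $t(z)=\|w\|/|\alpha|$ and

$$Q(z)=(1+\rho)|\alpha|^2-2\rho\|w\|^2,\qquad\|z\|_\diamond^2=(1+\rho)^2|\alpha|^2+4\rho^2\|w\|^2 .$$

We also need the closed cone

$$\Omega=\{\alpha v+w:\ w\perp v,\ |\alpha|^2\le\rho\|w\|^2\}.$$

The first lemma shows that convergence is assured once an iterate leaves $\Omega$.

LEMMA 2.5. *Let $\hat\rho<1$, $z\notin\Omega$ and $\|q\|\le\epsilon\|r(z)\|$. Then $Tz+q\notin\Omega$ and $t(Tz+q)\le\hat\rho\,t(z)$.*

PROOF. By scaling, assume $z=cv+w$ with $c>0$, $\|w\|=s$ and $c^2+s^2=1$. The number $\sigma=c^2-\rho s^2$ is positive, with $1-\sigma=(1+\rho)s^2$ and $\sigma+\rho=(1+\rho)c^2$. By (2.4),

$$\|r(z)\|^2\le(1-\sigma)^2c^2+(\sigma+\rho)^2s^2=(1+\rho)^2c^2s^2 .$$

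Hence $\|q\|\le(\hat\rho-\rho)cs<c$. Write $Tz+q=\alpha_+v+w_+$ with $w_+\perp v$. Then $\alpha_+\ne0$, and

$$c\|w_+\|-\hat\rho s|\alpha_+|\le(\rho-\hat\rho)cs+c\|Pq\|+s|v^*q|\le(\rho-\hat\rho)cs+\|q\|\le0 .$$

This proves both claims. □

Inside $\Omega$, the Lipschitz bound of Proposition 2.1 can be refined.

LEMMA 2.6. *If $z,\tilde z\in\Omega$ and $Q(z-\tilde z)\ge0$, then $\|r(z)-r(\tilde z)\|\le\|z-\tilde z\|_\diamond$.*

PROOF. Write $\delta=z-\tilde z=\xi v+u$ with $u\perp v$. The assumption on $Q$ gives

$$|\xi|^2\ge\frac{2\rho}{1+\rho}\|u\|^2\ge\rho\|u\|^2 . \tag{2.14}$$

The function $|\alpha|^2-\rho\|w\|^2$ is therefore convex along the segment from $\tilde z$ to $z$, and the segment lies in $\Omega$. As in Proposition 2.1, it suffices to prove $\|\dot r\|\le\|\delta\|_\diamond$ for the derivative in the direction $\delta$ at a unit vector $\hat z=\alpha v+w\in\Omega$.

Put $\theta=\theta(\hat z)$, $\nu=|1-\theta|^2$ and $\chi=|\alpha|^2$. Then $\chi\le\rho/(1+\rho)$. We have $r(\hat z)=(1-\theta)\alpha v+g$ with $g\perp v$, and

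$$|\theta|^2+\chi\nu+\|g\|^2=\|T\hat z\|^2\le\rho^2+\chi(1-\rho^2).$$

The two terms in (2.6) satisfy

$$\|(T-\theta I)\delta\|^2\le\nu|\xi|^2+2(\rho^2+|\theta|^2)\|u\|^2,\qquad|r(\hat z)^*\delta|^2\le2\chi\nu|\xi|^2+2\|g\|^2\|u\|^2 .$$

Combining these three inequalities, we obtain

$$\|\dot r\|^2-4\rho^2\|u\|^2\le(1+2\chi)\nu|\xi|^2+2\chi(1-\rho^2-\nu)\|u\|^2. \tag{2.15}$$

It remains to bound the right-hand side by $(1+\rho)^2|\xi|^2$.

Suppose first that $\nu\ge1-\rho^2$, so that the last term can be dropped. From $1-\theta=w^*(I-K)w$ we get $\nu\le(1+\rho)^2(1-\chi)^2$. The bound follows because $(1+2\chi)(1-\chi)^2\le1$.

Suppose next that $\nu<1-\rho^2$. By (2.14), $2\chi\|u\|^2\le|\xi|^2$. The right-hand side of (2.15) is then at most

$$(1-\rho^2+2\chi\nu)|\xi|^2\le(1+2\rho)|\xi|^2\le(1+\rho)^2|\xi|^2. \qquad\square$$

LEMMA 2.7. *If $\epsilon\le\epsilon_0$ and $\|f\|\le\epsilon\|\delta\|_\diamond$, then*

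$$Q(T\delta+f)\ge\beta_0^2\big(Q(\delta)+(\epsilon_0-\epsilon)\|\delta\|_\diamond^2\big).$$

PROOF. Write $\delta=\xi v+u$ and $f=\phi v+g$ with $u,g\perp v$. We use the inequality

$$\|x+y\|^2\le\|x\|^2/\tau+\|y\|^2/(1-\tau),\qquad 0<\tau<1.$$

Applied to $\xi=(\xi+\phi)-\phi$ with $\tau=\beta_0$, and to $Ku+g$ with $\tau=\rho/\beta_0$, it gives

$$(1+\rho)|\xi+\phi|^2\ge\beta_0(1+\rho)|\xi|^2-\frac{\beta_0}{\epsilon_0}|\phi|^2,$$

$$2\rho\|Ku+g\|^2\le2\beta_0\rho^2\|u\|^2+\frac{\beta_0}{\epsilon_0}\|g\|^2 .$$

The two expressions for $\beta_0$ show that

$$(1+\rho)|\xi|^2-2\rho^2\|u\|^2=\beta_0Q(\delta)+\epsilon_0\|\delta\|_\diamond^2 .$$

Subtracting the second inequality from the first, we find

$$Q(T\delta+f)\ge\beta_0^2Q(\delta)+\beta_0\big(\epsilon_0-\epsilon^2/\epsilon_0\big)\|\delta\|_\diamond^2 .$$

The lemma follows from $\epsilon^2/\epsilon_0\le\epsilon$ and $\beta_0<1$. □

THEOREM 2.8. *Let $T$ be normal, and consider Version II with a linear inner solver of tolerance*

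$$\epsilon<\epsilon_0=\frac{1-\rho}{1+3\rho}.$$

*Then, for almost every $x_0$, there is no breakdown and $t_k\to0$. For Gaussian $x_0$ and every $m\ge0$, with probability at least*

$$1-\frac{3\,\omega}{\sqrt{1-\rho}}\,(1+\epsilon_0-\epsilon)^{-m/2},$$

*we have $t_k\le\rho^{-1/2}\hat\rho^{\,k-m}$ for all $k\ge m$.*

PROOF. Let $S$ be the closed set of those $z_0$ for which $z_m\in\Omega$. If $z_0\notin S$, then $t_m<\rho^{-1/2}$, and Lemma 2.5 gives the asserted bound on $t_k$. If $z_0\in S$, the same lemma shows that $z_0,\ldots,z_m$ all lie in $\Omega$. We estimate the probability of $S$.

Every solution of (2.5) has $\|r(z_k)\|\le\|Tz_k\|\le\|z_k\|_\diamond$. Lemma 2.7 therefore gives

$$Q(z_m)\ge\beta_0^{2m}Q(z_0)\ge-2\rho\,\beta_0^{2m}\|Pz_0\|^2 .$$

On $\Omega$ we have $Q(z)\le-(1-\rho)|v^*z|^2$. Consequently

$$|v^*z_m|\le\Big(\frac{2\rho}{1-\rho}\Big)^{1/2}\beta_0^m\|Pz_0\|\qquad\text{for }z_0\in S. \tag{2.16}$$

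Now let $z_0,\tilde z_0\in S$ with $Pz_0=P\tilde z_0$, and put $\delta_k=z_k-\tilde z_k$. Then $Q(\delta_0)=(1+\rho)\|\delta_0\|^2\ge0$. Suppose that $Q(\delta_k)\ge0$ for some $k<m$. By Lemma 2.6, the last term of (2.11) has norm at most $\epsilon\|\delta_k\|_\diamond$. Since $\|\delta_k\|_\diamond^2\ge Q(\delta_k)$, Lemma 2.7 gives

$$Q(\delta_{k+1})\ge\beta_0^2(1+\epsilon_0-\epsilon)Q(\delta_k)\ge0 .$$

By induction,

$$|v^*\delta_m|^2\ge\frac{Q(\delta_m)}{1+\rho}\ge\beta_0^{2m}(1+\epsilon_0-\epsilon)^m\|\delta_0\|^2 .$$

Applying (2.16) to both solutions, we conclude that

$$\|\delta_0\|\le\frac{3}{\sqrt{1-\rho}}\,(1+\epsilon_0-\epsilon)^{-m/2}\|Pz_0\|.$$

Lemma 2.3 gives the probability bound. Letting $m\to\infty$ proves convergence for almost every $x_0$. □

To show that $\epsilon_0$ cannot be increased, we use Arveson's distance formula [3, 13] in the following form. For every $l\times l$ matrix $Z$,

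$$\min_{Y\text{ strictly upper triangular}}\|Z-Y\|=\max_{1\le j\le l}\|Z(j{:}l,\,1{:}j)\|, \tag{2.17}$$

where $Z(j{:}l,1{:}j)$ is the block in rows $j,\ldots,l$ and columns $1,\ldots,j$. For real $Z$, the real part of a minimizer is again a minimizer.

THEOREM 2.9. *Let $0<\rho<1$ and $\epsilon>\epsilon_0$. There are a real symmetric matrix $A$ with $|\lambda_1/\lambda_2|=\rho$ and a real matrix $N$ with $\|AN-I\|\le\epsilon$ that have the following property. For all $x_0$ in a nonempty open set, Version II with $B=I$ and $N_k=N$ converges to an eigenvector that does not belong to $\lambda_1$.*

PROOF. Put $p=1+\rho$. Since $(p-2\rho)/(p+2\rho)=\epsilon_0$, we can choose $d\in(\rho,2\rho)$ and an integer $l\ge2$ with

$$\frac{p-d}{p+d}\sqrt{1+4/l}\le\epsilon .$$

Let $e=(1,\ldots,1)^T/\sqrt l\in\mathbb R^l$, and define

$$D=dI+(p-d)ee^T,\qquad T=\operatorname{diag}(D-\rho I,\,-\rho),\qquad A=T^{-1}.$$

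The eigenvalues of $T$ are the simple eigenvalue $1$, the number $d-\rho\in(0,\rho)$, and $-\rho$. Thus $\lambda_1=1$ and $|\lambda_1/\lambda_2|=\rho$.

Let $D^2=U^TU$ be the Cholesky factorization, with $U$ upper triangular, and put $Z=(p-d)ee^TU^{-1}$. Fix $j$, and let $s=j/l$. Let $\hat e$ consist of the first $j$ entries of $e$, and let $U_j$ be the leading $j\times j$ block of $U$. The first $j$ entries of $e^TU^{-1}$ form the row $\hat e^TU_j^{-1}$. Since $U_j^TU_j=d^2I+(p^2-d^2)\hat e\hat e^T$, this row has squared norm $s/(d^2(1-s)+p^2s)$. Therefore

$$\|Z(j{:}l,1{:}j)\|^2=(p-d)^2\,\frac{s(1-s)+s/l}{d^2(1-s)+p^2s}.$$

The denominator equals $(p+d)^2s(1-s)+(d(1-s)-ps)^2$. It is also at least $p^2s\ge(p+d)^2s/4$. Hence

$$\|Z(j{:}l,1{:}j)\|^2\le\Big(\frac{p-d}{p+d}\Big)^2\Big(1+\frac4l\Big)\le\epsilon^2 .$$

By (2.17), there is a real strictly upper triangular $Y$ with $\|Z-Y\|\le\epsilon$. Put $F=(Y-Z)UD^{-1}$. The matrix $UD^{-1}$ is orthogonal, so $\|F\|\le\epsilon$. Moreover,

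$$(I+F)D=D+YU-(p-d)ee^T=dI+YU,$$

and $YU$ is strictly upper triangular.

Take $E=\operatorname{diag}(F,0)$ and $N=A^{-1}(I+E)$. For $z=(u^T,1)^T$ we have $\theta(z)=-\rho+O(\|u\|^2)$, and the last entry of $Tz+Er(z)$ is $-\rho$. After that entry is rescaled to $1$, a step of (2.5) becomes

$$u\ \mapsto\ -\rho^{-1}\big((d-\rho)I+YU\big)u+O(\|u\|^3).$$

The linear part has spectral radius $(d-\rho)/\rho<1$, so it is a contraction in a suitable norm. Hence $u=0$ attracts a neighbourhood of itself. This point represents the eigenvector of $A$ for the eigenvalue $-1/\rho$. □

REMARK 2.3. For normal $T$, the choice $c=(1-\rho)/2$ gives $L\le1+\rho$, and $R((1+\rho)/2)=2/(1-\rho)$. At this radius $\epsilon_0LR\le(2+2\rho)/(1+3\rho)$, which tends to $1$ as $\rho\to1$. By Theorem 2.9, the constant $1$ in the general condition (2.8) cannot be replaced by any larger constant.

## 3 Asymptotic rate and computational work.

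We now turn to the behaviour near $v_1$. Here the inner solver is arbitrary, and both versions are treated. We use the criterion

$$\|q_k\|\le\epsilon\|r_k\|+a\gamma^k\|y_{k+1}\|,\qquad \epsilon,a\ge0,\quad 0<\gamma<1, \tag{3.1}$$

which contains (2.2) and (2.3). For each version we introduce an error vector $w_k$ and a linear map $J$.

For Version I we assume, as in [5, Theorem 3.1], that $v_1$ has a unique entry of largest modulus. Let this be the $j$th entry, scale it to $1$, and let $e_j$ be the $j$th coordinate vector. Put

$$w_k=A(y_k-v_1),\qquad J=T-Av_1e_j^TA^{-1}.$$

Since $Jv=0$ and $PJ=KP$, the eigenvalues of $J$ are $0,\mu_2,\ldots,\mu_n$. For small $w_k$ we have $\theta_k=1+e_j^TA^{-1}w_k$, and so

$$Bx_k=(Av_1+Tw_k)/\theta_k=Av_1+Jw_k+O(\|w_k\|^2).$$

It follows that

$$w_{k+1}=Jw_k+q_k+O(\|w_k\|^2),\qquad r_k=(J-I)w_k+O(\|w_k\|^2). \tag{3.2}$$

For Version II we put

$$w_k=\frac{PAx_k}{v^*Ax_k}\in v^\perp,\qquad J=K,$$

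so that $\|w_k\|=t_k$. We divide $x_k,r_k,q_k,y_{k+1}$ by $v^*Ax_k$, which does not affect (2.1) or (3.1). Then $Ax_k=v+w_k$, and $r_k$ is the component of $(T-I)w_k$ orthogonal to $v+w_k$. Hence

$$w_{k+1}=\frac{Jw_k+Pq_k}{1+v^*Tw_k+v^*q_k},\qquad r_k=(J-I)w_k+O(\|w_k\|^2). \tag{3.3}$$

In both cases $J$ has spectral radius $\rho$. For $\beta>\rho$ define

$$h(\beta)=\max_{|\zeta|=\beta}\|(I-J)(\zeta I-J)^{-1}\|.$$

The function $\zeta(I-J)(\zeta I-J)^{-1}$ is analytic for $|\zeta|>\rho$, including at infinity. By the maximum principle, $\beta h(\beta)$ is nonincreasing. Also

$$h(\beta)\ge\max_{i\ge2}\frac{|1-\mu_i|}{\beta-|\mu_i|}. \tag{3.4}$$

Thus $h$ decreases continuously and strictly from $\infty$ to $0$. For $\epsilon>0$ we can therefore define $\rho(\epsilon)$ by

$$\epsilon\,h(\rho(\epsilon))=1, \tag{3.5}$$

and we set $\rho(0)=\rho$. In the next theorem, step $0$ may be any step of a longer run.

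THEOREM 3.1. *Consider Version II, or Version I under the above assumption on $v_1$.*

(i) *Let $\max\{\gamma,\rho(\epsilon)\}<\beta<1$. There are $C,\eta>0$ such that every run that satisfies (3.1) and $\|w_0\|+a\le\eta$ obeys*

$$\|w_k\|\le C(\|w_0\|+a)\beta^k\qquad(k\ge0).$$

(ii) *Let $\rho<\beta<\rho(\epsilon)$ and $\beta\le1$. There are runs in complex arithmetic, with $w_0\ne0$ arbitrarily small, that satisfy (2.2) and have $\|w_k\|=\beta^k\|w_0\|$ for all $k$.*

PROOF. (i) Since $\epsilon h(\beta)<1$, we can choose $\kappa>\epsilon$ with $\kappa h(\beta)<1$. For small $w_k$, (2.1) gives $\|y_{k+1}\|\le C_1(1+\|q_k\|)$ with a constant $C_1$. If $C_1a<1$, then (3.1) implies

$$\|q_k\|\le\frac{\epsilon\|r_k\|+C_1a\gamma^k}{1-C_1a}.$$

In particular, $q_k$ is small when $w_k$ and $a$ are small. By (3.2) or (3.3),

$$\|w_{k+1}-Jw_k\|\le\|q_k\|+O\big((\|w_k\|+\|q_k\|)^2\big).$$

As $I-J$ is nonsingular and $\kappa>\epsilon$, the second order terms can be absorbed. That is, there are $\eta_1,C_2>0$ such that $\|w_k\|\le\eta_1$ and $a\le\eta_1$ imply

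$$\|w_{k+1}-Jw_k\|\le\kappa\|(I-J)w_k\|+C_2a\gamma^k .$$

Suppose that $a\le\eta_1$ and that $\|w_k\|\le\eta_1$ for all $k<m$. Apply Lemma 2.2(i) with $M=J$, $W=I-J$ and $g_k=C_2a\gamma^k$. Because $\gamma<\beta$, it gives $\|w_m\|\le C(\|w_0\|+a)\beta^m$, with $C\ge1$ independent of $m$ and of the run. With $\eta=\eta_1/C$ we get $\|w_m\|\le\eta_1$, and induction on $m$ proves (i).

(ii) Now $\epsilon h(\beta)>1$. Hence there are $\zeta$ with $|\zeta|=\beta$ and a vector $w$ in the domain of $J$ such that

$$\|(\zeta I-J)w\|<\epsilon\|(I-J)w\|. \tag{3.6}$$

Prescribe $w_k=\tau\zeta^kw$ with a small $\tau>0$. In Version I, this sequence is produced by the inner residuals $q_k=Av_1+w_{k+1}-Bx_k$. In Version II, it is produced by $q_k=(1+v^*Tw_k)w_{k+1}-Jw_k\in v^\perp$. In both cases

$$q_k=(\zeta I-J)w_k+O(\|w_k\|^2),\qquad r_k=(J-I)w_k+O(\|w_k\|^2).$$

Since $\|w_k\|\le\tau\|w\|$ and (3.6) is strict, (2.2) holds for all $k$ when $\tau$ is small enough. □

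Equation (3.5) is the relation between tolerance and rate that was sought in [5]. Under (2.2), the worst local rate equals a given $\gamma\in(\rho,1)$ exactly when $\epsilon=1/h(\gamma)$. Local convergence is guaranteed for

$$\epsilon<\epsilon_*=1/h(1),$$

and it can fail for every $\epsilon>\epsilon_*$. For $\epsilon=0$, part (i) recovers the rate $\max\{\gamma,\rho\}$ of [5] near $v_1$.

The identity $PJ=KP$ for Version I shows that its function $h$ is at least as large as that of Version II. Least squares scaling therefore never increases the worst rate.

COROLLARY 3.2. *Under the hypotheses of Theorem 2.4 or Theorem 2.8,*

$$\limsup_{k\to\infty}t_k^{1/k}\le\rho(\epsilon)<1$$

*for almost every $x_0$. Furthermore, for any $\epsilon\ge 0$, if $T=X\operatorname{diag}(\mu_i)X^{-1}$, then Version II has*

$$\rho(\epsilon)\le\max_{i\ge2}\big(|\mu_i|+\epsilon\operatorname{cond}(X)\,|1-\mu_i|\big), \tag{3.7}$$

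*with equality if $X$ is unitary.*

PROOF. Applying both sides to the columns of $X$ shows that

$$(I-K)(\zeta I-K)^{-1}P=PX\operatorname{diag}\Big(0,\frac{1-\mu_2}{\zeta-\mu_2},\ldots,\frac{1-\mu_n}{\zeta-\mu_n}\Big)X^{-1}.$$

So $h(\beta)$ is at most $\operatorname{cond}(X)$ times the right-hand side of (3.4). Together with (3.4), this proves (3.7) and the case of equality.

Under the hypotheses of Theorem 2.8, (3.7) gives $\rho(\epsilon)\le\hat\rho<1$. Under those of Theorem 2.4, we use $|1-c|\le\|T-cI\|$ to get $\|I-K\|\le\|I-T\|\le L$. Then $\epsilon h(\beta)\le\epsilon LR(\beta)<1$, and so $\rho(\epsilon)<\beta<1$. In either case $t_k\to0$ for almost every $x_0$. It remains to apply Theorem 3.1(i), with $a=0$ and $\gamma=\rho$, from a sufficiently late step. □

For $B=I$ and $A$ Hermitian positive definite, (3.7) becomes $\rho(\epsilon)=\rho+\epsilon(1-\rho)$. This agrees with the factor of Knyazev and Neymeyr [8], who measure the inner error in the energy norm; see also [15] for the symmetric case.

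We finish this section by counting the work. Suppose the inner method is stationary, and that the matrix propagating its residuals has norm at most $\iota\in(0,1)$. Then $p$ inner steps form a linear solver of tolerance $\iota^p$. For normal $T$, take $\epsilon=\epsilon_0/2$ and

$$p=\lceil\ln(\epsilon_0/2)/\ln\iota\rceil .$$

Then $\epsilon_0-\epsilon\ge(1-\rho)/8$ and $1-\hat\rho\ge(1-\rho)/2$. Let $\eta,\psi\in(0,1)$. By Theorem 2.8, a Gaussian start reaches $t_k\le\eta$ with probability at least $1-\psi$ after

$$O\Big(\frac1{1-\rho}\,\ln\frac{3\,\omega}{\psi\,\eta\sqrt{\rho(1-\rho)}}\Big)$$

outer steps. The number $p$ of inner steps depends only on $\rho$ and $\iota$, and it is the same from the first outer step to the last. For a general pencil, (2.8) and (2.9) likewise give a fixed $p$ and a number of outer steps that grows logarithmically in $\omega/(\psi\eta)$.

## 4 Examples.

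The following two examples can be verified by hand.

EXAMPLE 4.1. The local and global tolerances differ already for $n=3$. Let $A=\operatorname{diag}(9,10,-10)$ and $B=I$, so that $T=\operatorname{diag}(1,0.9,-0.9)$. For Version II we have $\epsilon_0=1/37$ and, by Corollary 3.2, $\epsilon_*=1/19$. Take $N_k=A^{-1}(I+E)$ with

$$E=\operatorname{diag}(F,0),\qquad F=0.03\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}.$$

Then $\|E\|=0.03\sqrt2$ lies between $\epsilon_0$ and $\epsilon_*$, so the wanted eigenvector is locally attracting.

As in the proof of Theorem 2.9, the linearization at the third coordinate vector is $-M/0.9$, where

$$M=\operatorname{diag}(1,0.9)+F\operatorname{diag}(1.9,1.8)=\begin{pmatrix}0.943&0.054\\-0.057&0.846\end{pmatrix}.$$

The trace of $M$ is $1.789$ and its determinant is $0.800856$. Its eigenvalues are thus a complex conjugate pair of modulus $\sqrt{0.800856}<0.9$. From an open set of initial vectors, the iteration converges to the eigenvalue $-10$ instead of $9$.

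EXAMPLE 4.2. The choice of $\theta_k$ can change the local tolerance by a factor of order $\sqrt n$. Let

$$B=I,\qquad v_1=(1,\tfrac12,\ldots,\tfrac12)^T,\qquad A=2I-v_1v_1^T/\|v_1\|^2 .$$

Then $\lambda_1=1$ and all other eigenvalues equal $2$. Version II has $\rho(\epsilon)=(1+\epsilon)/2$ and $\epsilon_*=1$. With a linear solver, it converges from almost every vector when $\epsilon<1/5$.

For Version I we find $J=\frac12(I-v_1e_1^T)$, which is half of a projector. At $\zeta=-1$ this gives

$$(I-J)(-I-J)^{-1}=-\tfrac13I-\tfrac23v_1e_1^T .$$

The first column has norm $\sqrt{n+8}/3$. Hence Version I has $\epsilon_*\le3/\sqrt{n+8}$, although $A$ is symmetric positive definite with condition number $2$.

## 5 Concluding remarks.

With a linear inner solver and least squares scaling, inexact inverse iteration keeps the almost global convergence of the exact method under the fixed tolerance (2.8). For normal problems, the best bound on the tolerance in terms of $\rho$ is $(1-\rho)/(1+3\rho)$. For arbitrary inner solvers, equation (3.5) gives the worst local rate and the admissible range of $\epsilon$.

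Several questions remain. The global theorems do not cover GMRES or adaptively stopped inner iterations, since these depend nonlinearly on the residual. By Remark 2.2, an extension to them would have to use more than the stopping criterion. We have not decided the borderline cases $\epsilon=\epsilon_0$ and $\epsilon=\epsilon_*$. Finally, when the errors are restricted to be real, $\rho(\epsilon)$ remains an upper bound for the local rate, but we have not shown that it is sharp.
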